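# Two-Sided Saddle Point Bounds on the Outage Probability of LMMSE Detectors on Receive-Correlated Rayleigh Channels of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outage probability of the Linear Minimum Mean-Square Error (LMMSE) receiver is often estimated by inserting large-system statistics of the output Signal-to-Noise Ratio (SNR) into a saddle point formula. We ask on which side of the true value such an estimate falls in a finite system. The channel is Rayleigh, with arbitrary user powers and an arbitrary receive correlation common to all users. We prove that the leading term of the saddle point formula, computed from the large-system exponent of the SNR, is a strict lower bound for every system size, noise level and threshold. If the correlation matrix has rank $N\ge2$, the same expression becomes a strict upper bound once the strongest eigenmode is deleted. Both inequalities follow from sharper ones involving a Gamma distribution, which are attained. In particular, the SNR falls short of its large-system value with probability greater than $1/2$. When the input SNR and the condition number of the correlation matrix stay bounded, the bounds locate the lower tail of the outage curve within $\mathcal O(1/N)$ dB, however small the outage probability.

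**Index Terms:** Large random matrices, correlated channels, outage probability, saddle point approximation, non-asymptotic bounds, minimum mean square error, Multiple-Input Multiple-Output (MIMO) systems.

## I. Introduction

Random matrix theory reduces the analysis of a linear MIMO receiver to a few scalar equations. These equations are derived for large numbers of antennas and users, yet they are applied to arrays with two or four elements. For the outage probability, the designer then needs to know whether the formula is optimistic or pessimistic, and by how much.

The SNR at the LMMSE output is asymptotically Gaussian [2], [3], but this description is poor for small systems. Li *et al.* [4] fitted a generalized Gamma distribution to three asymptotic moments. Kammoun, Kharouf, Hachem and Najim [1] computed these moments for receive-correlated channels and obtained the outage probability from a saddle point formula. Their simulations show good agreement, except at low thresholds. Moustakas and Kazakopoulos [5] replaced the fit by the full large-system moment generating function and derived large deviation approximations. All these results are asymptotic, and they do not give the sign of the error at a given size.

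Exact expressions are known for several channel models [6]–[8], but they are not compared with the large-system formulas by inequalities. Concentration of measure gives finite-size confidence intervals for spectral statistics of the channel [9], without recovering the exact exponent of the tail.

The closest precedent for what we seek comes from classical probability. Zubkov and Serov [10], completing work of Alfers and Dinges [11], showed that the leading saddle point term for a binomial distribution always lies between two consecutive tail probabilities. Harremoës [12] gave versions for Gamma and Poisson distributions.

We show that such an interlacing holds between the *large-system* saddle point term and the *finite-size* outage probability of the LMMSE receiver. Let $\Phi$ be the standard normal distribution function, let $w$ be the signed root of the large-system exponent, and let a minus sign denote deletion of the strongest receive eigenmode. For the model of [1], with at least two eigenmodes,
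$$
\Phi(w)\ <\ \mathrm P_{out}\ <\ \Phi(w^-)\ <\ \mathrm P_{out}^- .
$$
The binomial inequality of [10] is the limiting case of uncorrelated antennas, equal powers and no noise.

The proof uses no asymptotic expansion. The outage probability and the exponent satisfy first-order differential equations in the channel parameters. These equations have the same form, and their coefficients can be compared. We use this to deform any channel into an uncorrelated, interference-free one, keeping $w$ fixed while the outage probability moves in one direction.

*Paper organization.* Section II describes the model and Section III defines the large-system exponent. The bounds are stated in Section IV, and their sharpness is examined in Section V. The main proofs are in the appendices.

## II. System Model and SNR Expression

As in [1], a receiver with $N$ antennas detects user $0$ in the presence of $K$ interferers. It observes
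$$
\mathbf r=\frac1{\sqrt K}\sum_{k=0}^K\sqrt{p_k}\,\boldsymbol\Psi^{1/2}\mathbf w_k\,s_k+\mathbf n .
$$
The $\mathbf w_k$ are independent standard complex Gaussian vectors, the symbols are uncorrelated with unit variance, and the noise has covariance $\rho\mathbf I_N$ with $\rho>0$. The SNR at the LMMSE output is
$$
\beta_K=\frac{p_0}{K}\,\mathbf w_0^*\boldsymbol\Psi^{1/2}\Big(\frac1K\sum_{k=1}^Kp_k\boldsymbol\Psi^{1/2}\mathbf w_k\mathbf w_k^*\boldsymbol\Psi^{1/2}+\rho\mathbf I_N\Big)^{-1}\boldsymbol\Psi^{1/2}\mathbf w_0 .
$$
Let $d_1\ge\dots\ge d_N$ be the eigenvalues of $\boldsymbol\Psi$, and set
$$
a_i=\frac{K\rho}{d_i},\qquad b_k=\frac1{p_k}\quad(k\ge1).
$$
Thus $a_1\le\dots\le a_N$, and $a_1$ corresponds to the strongest eigenmode. Zero eigenvalues and zero powers do not contribute to $\beta_K$. We discard them, so that $N\ge1$ denotes the rank of $\boldsymbol\Psi$. The list of the $b_k$ may be empty.

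In the eigenbasis of $\boldsymbol\Psi$,
$$
\frac{\beta_K}{p_0}=\mathbf z_0^*\mathbf M^{-1}\mathbf z_0,\qquad \mathbf M=\mathrm{diag}(a_1,\dots,a_N)+\sum_{k\ge1}\frac{\mathbf z_k\mathbf z_k^*}{b_k},\tag{1}
$$
where the $\mathbf z_k$ are again independent and standard. The outage probability at threshold $y$ is $\mathrm P_{out}(y)=F(y/p_0)$, where
$$
F(x)=\mathbb P\big(\mathbf z_0^*\mathbf M^{-1}\mathbf z_0\le x\big).
$$

## III. The Saddle Point Approximation

### A. The signed root

Consider a random variable with mean $\mu$, and let $J$ be the Legendre transform of its cumulant generating function. The leading term of the Lugannani–Rice formula [13] for its distribution function is $\Phi(w(x))$, where
$$
w(x)=\mathrm{sign}(x-\mu)\sqrt{2J(x)} .\tag{2}
$$
For the Gamma distribution with shape $n$ and unit scale, the distribution function and the signed root are
$$
G_n(\theta)=\int_0^\theta\frac{v^{n-1}e^{-v}}{(n-1)!}\,dv,\qquad 
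\omega_n(\theta)=\mathrm{sign}(\theta-n)\sqrt{2\big(\theta-n-n\log(\theta/n)\big)} .
$$
The function $\omega_n$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$.

### B. The large-system exponent

Define
$$
g(s)=\sum_i\frac1{a_i+s},\qquad \tilde g(x)=\sum_k\frac1{b_k+x},\qquad 
\mathcal V(x,s)=\sum_i\log(a_i+s)+\sum_k\log(b_k+x)-xs .
$$
For $x>0$, let $s(x)$ be the unique solution of $g(s)=x$ in $(-a_1,\infty)$. It maximizes the concave function $\mathcal V(x,\cdot)$.

**Proposition 1.** *The equation $\tilde g(x)=s(x)$ has a unique positive solution $\mu$. Put $\tilde\mu=\tilde g(\mu)$ and*
$$
J(x)=\mathcal V(x,s(x))-\mathcal V(\mu,\tilde\mu).\tag{3}
$$
*Then $J(x)>0$ for $x\ne\mu$, and the signed root $w$ given by (2) is a smooth function of $x$, the $a_i$ and the $b_k$.*

*Proof.* We have
$$
J'(x)=\tilde g(x)-s(x)=\frac{\Lambda(x)-N}{x},\qquad \Lambda(x)=\sum_i\frac{a_i}{a_i+s(x)}+\sum_k\frac{x}{b_k+x}.\tag{4}
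$$
Moreover $\Lambda(0^+)=0$ and
$$
\Lambda'(x)\ \ge\ \frac{\sum_ia_i(a_i+s)^{-2}}{\sum_i(a_i+s)^{-2}}\ \ge\ a_1 .\tag{5}
$$
So $J'$ has a single zero $\mu$, where it changes sign, and $J''(\mu)>0$. By Taylor's formula, $J(x)/(x-\mu)^2$ is smooth and positive. Hence $w=(x-\mu)\sqrt{2J/(x-\mu)^2}$ is smooth. ∎

From now on, $J$ and $w$ denote these functions. Up to normalization, $J$ is the leading exponent of the approximations in [5].

**Remark 1.** In the notation of [1], $\mu=\delta_K/\rho$ and $\tilde\mu=K\tilde\delta_K$, so $p_0\mu$ is the large-system SNR. Let $\gamma_j=\sum_i(a_i+\tilde\mu)^{-j}$ and $\tilde\gamma_j=\sum_k(b_k+\mu)^{-j}$. Differentiating (4) gives
$$
\frac1{J''(\mu)}=\frac{\gamma_2}{1-\gamma_2\tilde\gamma_2}=\frac{\Omega_K^2}{K},\qquad 
-\frac{J'''(\mu)}{J''(\mu)^3}=\frac{2(\gamma_3-\gamma_2^3\tilde\gamma_3)}{(1-\gamma_2\tilde\gamma_2)^3}=\frac{\nu_K}{K^2}.
$$
These are the second and third asymptotic moments of [1, Theorem 1]. The exponent of the generalized Gamma fit used there therefore agrees with $J$ up to third order at $\mu$.

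## IV. Bounds on the Outage Probability

### A. Main result

When $N\ge2$, the *reduced system* is obtained by deleting $a_1$ and leaving the other $a_i$ and all the $b_k$ unchanged. Its quantities are written $s^-,\mu^-,\tilde\mu^-,J^-,w^-$, and so on. Define $\theta(x)$ and $\theta^-(x)$ by
$$
\omega_N(\theta(x))=w(x),\qquad \omega_{N-1}(\theta^-(x))=w^-(x).
$$

**Theorem 1.** *For the model of Section II and every $x>0$, the following hold.*

1. *Lower bound: for $N\ge1$,*
$$
F(x)\ \ge\ G_N(\theta(x))\ >\ \Phi(w(x)).
$$
2. *Upper bound: for $N\ge2$,*
$$
F(x)\ \le\ G_N(\theta^-(x))\ <\ \Phi(w^-(x)).
$$

The proof is in Appendix A. Applying item 1 to the reduced system completes the chain of inequalities in the introduction.

**Remark 2.** Taking $x=\mu$ and $x=\mu^-$ gives
$$
\mathbb P(\beta_K\le p_0\mu)\ge G_N(N)>\tfrac12,\qquad \mathbb P(\beta_K\le p_0\mu^-)\le G_N(N-1)<\tfrac12 .
$$
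For $N\ge2$, the median SNR thus lies strictly between the large-system SNRs of the reduced and full systems. With $N=4$, the large-system SNR is missed more than $56\%$ of the time, whatever the correlation, the powers and the noise level.

**Remark 3.** The bit error rate considered in [1] is
$$
\mathbb EQ(\sqrt{\beta_K})=\int_0^\infty F(v^2/p_0)\,\Phi'(v)\,dv,\qquad Q=1-\Phi .
$$
Each inequality of Theorem 1 therefore gives an inequality for it.

**Remark 4.** As $x\to0$, we have $s(x)=N/x+\mathcal O(1)$. It follows that $\theta(x)\sim xe^{V/N}$, with $V=\mathcal V(\mu,\tilde\mu)-\sum_k\log b_k$. Likewise $\theta^-(x)\sim xe^{V^-/(N-1)}$. Both Gamma bounds are thus of order $x^N$.

In contrast, a generalized Gamma law with parameter $\xi>1$ in the sense of [1] has a Laplace transform that decays faster than any power. By Markov's inequality, its distribution function is $o(x^N)$. Such a fit underestimates the outage probability by an unbounded factor at low thresholds.

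### B. Distance between the bounds

**Theorem 2.** *Let $N\ge2$ and $0<x\le\mu^-$.*

1. *With $R=Nd_1/(K\rho x)$,*
$$
\Phi(w(x))<F(x)<2R^2\,\Phi(w(x)).
$$
2. *With*
$$
\lambda=1+\frac1{N-1}\Big(\frac{2d_1}{d_N}+\frac{d_1}{K\rho}\sum_{k\ge1}p_k\Big),
$$
*we have $\mu^-\ge\mu/\lambda$ and*
$$
G_N(\theta(x))\le F(x)\le G_N(\theta(\lambda x)).
$$

The proof is in Appendix C. In the regime of [1], $N/K$, $d_1$ and the powers stay bounded and $\rho$ is fixed. Item 1 then determines the outage probability up to a bounded factor at each fixed threshold in the stated range. If $d_1/d_N$ is also bounded, item 2 places the true curve within $10\log_{10}\lambda=\mathcal O(1/N)$ dB of the lower bound, uniformly on $(0,\mu^-]$. This covers the exponential correlation model of [1] with a fixed coefficient.

## V. Sharpness and Examples

*The Gamma bounds are attained.* Take $a_i=a$ for all $i$ and no interference. Then $s(x)=N/x-a$ and $\theta(x)=\theta^-(x)=ax$, while $F(x)=G_N(ax)$. For a given $N$, no better bound can therefore be written as a function of $w$, respectively of $w^-$. Letting $N\to\infty$ in this example shows, by the central limit theorem, that $\Phi$ is the best function independent of $N$.

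*The deleted eigenmode must be a strongest one.* Suppose that we delete some $a_j>a_1$ instead, and let $\hat J$ and $\hat w$ be the resulting exponent and signed root. Let $n$ be the multiplicity of $a_1$, and let $q(x)=\prod_k(b_k+x)$. Proposition 2 below gives, as $x\to\infty$,
$$
1-F(x)=\mathcal O\big(x^{n-1}e^{-a_1x}/q(x)\big).
$$
In the modified system, $0<a_1+s\le N/x$. So (3) gives $e^{-\hat J(x)}\ge c\,x^ne^{-a_1x}/q(x)$ for large $x$ and some $c>0$. Hence $1-\Phi(\hat w)\ge c'x^{n-1/2}e^{-a_1x}/q(x)$, and $F<\Phi(\hat w)$ fails for large $x$.

*It must be deleted entirely.* Suppose that the term of $a_1$ keeps a weight $\varepsilon\in(0,1)$ in $g$ and $\mathcal V$. Take $K=N$, $b_k=1$ and $a_i=a\to0$. By Proposition 2, $F(x)\to(x/(1+x))^N$. The modified exponent tends to
$$
N\log(1+x)-(N-1+\varepsilon)\log x+\text{const}.
$$
In the limit, $1-F(x)\sim N/x$ as $x\to\infty$, whereas $1-\Phi(\hat w)=x^{-1+\varepsilon+o(1)}$. The upper bound fails again for large $x$ and small enough $a$.

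Table I shows the size of the gaps for $N=2$, $K=1$ and $b_1=1$. The exact values come from Proposition 2. As expected, the upper bound loosens when one eigenmode dominates.

**Table I.** Exact outage probability and Gamma bounds.

| $(a_1,a_2)$ | $x$ | $G_2(\theta(x))$ | $F(x)$ | $G_2(\theta^-(x))$ |
|---|---|---|---|---|
| $(1,1)$ | 0.1 | 0.0117 | 0.0129 | 0.0137 |
| $(1,1)$ | 1 | 0.428 | 0.448 | 0.460 |
| $(1,1)$ | 3 | 0.904 | 0.913 | 0.917 |
| $(1,2)$ | 0.1 | 0.0191 | 0.0209 | 0.0329 |
| $(1,2)$ | 1 | 0.557 | 0.584 | 0.733 |
| $(1,2)$ | 3 | 0.955 | 0.964 | 0.994 |

## Appendix A. Proof of Theorem 1

### A. Notations

We treat $x$, the $a_i$ and the $b_k$ as independent positive variables. Write $\partial=\partial/\partial x$ and
$$
\mathcal D=\frac{\partial}{\partial x}-\sum_k\frac{\partial}{\partial b_k}.
$$
Introduce the polynomials
$$
\chi(t)=\prod_i(a_i+t),\qquad \chi_i(t)=\frac{\chi(t)}{a_i+t},\qquad q(x)=\prod_k(b_k+x),
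$$
and the positive numbers
$$
X=[\chi(\partial)q](0),\qquad X_i=\frac{\partial X}{\partial a_i}=[\chi_i(\partial)q](0).
$$
With $e_i(x)=e^{-a_ix}\mathbf 1_{x\ge0}$, define the convolutions
$$
h=e_1*\dots*e_N,\qquad h_i=h*e_i .
$$
On $[0,\infty)$, $h$ is the solution of $\chi(\partial)h=0$ whose derivatives of orders $0,\dots,N-1$ at the origin are $0,\dots,0,1$. The functions $h$ and $h_i$ are log-concave, being convolutions of log-concave functions.

### B. Mathematical tools

The following four propositions are proved in Appendix B.

*1) The exact distribution.* For equal $a_i$, the next formula is that of Gao, Smith and Clark [6]. Determinantal formulas for quadratic forms of this type also appear in [7].

**Proposition 2.** *We have $F=1-u/q$, where $u$ is the solution of*
$$
\chi(\partial)u=0,\qquad u^{(j)}(0)=q^{(j)}(0)\quad(0\le j<N).
$$

*2) Differentiation formulas.*

**Proposition 3.** *We have $\mathcal DF=Xh/q>0$ and, for every $i$,*
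$$
\frac{\partial F}{\partial a_i}=\frac{X_i}{X}\cdot\frac{h_i(x)}{h(x)}\ \mathcal DF,\qquad\quad 
\frac{\partial w}{\partial a_i}=\frac1{a_i+\tilde\mu}\cdot\frac1{a_i+s(x)}\ \mathcal Dw .\tag{6}
$$

*3) Comparison of the coefficients.* For the strongest eigenmode, the coefficients in (6) can be compared factor by factor.

**Proposition 4.** *We have*
$$
\frac{X_1}{X}\le\frac1{a_1+\tilde\mu},\qquad \frac{h_1(x)}{h(x)}\le\frac1{a_1+s(x)} .\tag{7}
$$
*If $a_1$ has multiplicity $n\ge2$, then also*
$$
\frac{X_1}{X}\ge\frac1{a_1+\tilde\mu^-},\qquad n\,\frac{h_1(x)}{h(x)}\ge\frac{n-1}{a_1+s^-(x)} .\tag{8}
$$

*4) The Gamma distribution.* The last tool is known (see [10], [12]). We include its short proof.

**Proposition 5.** *For $n\ge1$ and $\theta>0$, we have $G_{n+1}(\theta)<\Phi(\omega_n(\theta))<G_n(\theta)$.*

### C. End of proof of Theorem 1

Fix the channel and a threshold $x_0>0$. For $t\ge a_1$, put
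$$
a_i(t)=\max(a_i,t),\qquad n(t)=\#\{i:a_i\le t\},\qquad b_k(t)=b_k+x_0-x(t),
$$
where $x(t)$ is a nonincreasing function, to be chosen, with $x(a_1)=x_0$. All quantities below are evaluated along this path. The smallest of the $a_i(t)$ equals $t$ and has multiplicity $n(t)$. Outside the finitely many jumps of $n$, every smooth function $f$ that is symmetric in the $a_i$ satisfies
$$
\frac{df}{dt}=n\,\frac{\partial f}{\partial a_1}+\dot x\,\mathcal Df .\tag{9}
$$

*Lower bound.* Let $x(t)$ be the continuous, piecewise smooth solution of
$$
\dot x=-\frac{n}{(t+\tilde\mu)(t+s)} .\tag{10}
$$
Since $n/(t+s)\le g(s)=x$ and $\tilde\mu\ge0$, we have $-x/t\le\dot x\le0$. Hence
$$
a_1x_0/t\le x(t)\le x_0,\qquad b_k\le b_k(t)\le b_k+x_0 ,
$$
and the solution exists for all $t\ge a_1$.

By (6), (9) and (10), $w$ is constant along the path. By (7),
$$
\frac{dF}{dt}=n\left[\frac{X_1}{X}\,\frac{h_1}{h}-\frac1{(t+\tilde\mu)(t+s)}\right]\mathcal DF\ \le\ 0 .
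$$

It remains to find the limits of $F$ and $w$. For $t\ge a_N$, all the $a_i(t)$ equal $t$. Then $t+s=N/x$, and (10) gives
$$
\frac{d}{dt}\log(tx)=\frac{\tilde\mu}{t(t+\tilde\mu)},\qquad 0\le\tilde\mu\le\sum_k\frac1{b_k} .
$$
This derivative is integrable at infinity, so $tx(t)$ tends to a limit $\theta_\infty\in(0,\infty)$.

In (1), $\mathbf M/t\to\mathbf I_N$ almost surely. Therefore
$$
F\longrightarrow\mathbb P\big(\|\mathbf z_0\|^2\le\theta_\infty\big)=G_N(\theta_\infty).
$$
Next, $t+\tilde\mu=N/\mu$ gives $t\mu\to N$, and (3) reads
$$
J=t(x-\mu)-N\log\frac x\mu+\sum_k\log\frac{b_k(t)+x}{b_k(t)+\mu}\ \longrightarrow\ \theta_\infty-N-N\log\frac{\theta_\infty}N .
$$
The sign of $w$ is that of $tx-t\mu$, so $w\to\omega_N(\theta_\infty)$. Since $w$ is constant, $\theta_\infty=\theta(x_0)$. Since $F$ is nonincreasing along the path, $F(x_0)\ge G_N(\theta(x_0))$.

*Upper bound.* Now take $\dot x=0$ while $n(t)=1$, and
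$$
\dot x=-\frac{n-1}{(t+\tilde\mu^-)(t+s^-)}\qquad\text{when }n(t)\ge2 .
$$
While $n=1$, the reduced system does not change, and $dF/dt=\partial F/\partial a_1>0$. When $n\ge2$, the equation for $x$ is exactly (10) for the reduced system, and (8) gives
$$
\frac{dF}{dt}=\left[n\,\frac{X_1}{X}\,\frac{h_1}{h}-\frac{n-1}{(t+\tilde\mu^-)(t+s^-)}\right]\mathcal DF\ \ge\ 0 .
$$
The first part of the proof, applied to the reduced system, shows that the path exists for all $t$ and that $tx(t)\to\theta^-(x_0)$. The full system has dimension $N$, so $F\to G_N(\theta^-(x_0))$. Hence $F(x_0)\le G_N(\theta^-(x_0))$.

The two strict inequalities of the theorem are Proposition 5 with $n=N$ and $n=N-1$. ∎

## Appendix B. Proofs of Propositions 2–5

### A. Proof of Proposition 2

Both sides are continuous in the $a_i$, so we may assume that these are distinct. Let $\Delta$ denote the Vandermonde determinant.

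We first recall the law of the eigenvalues $\lambda_1<\dots<\lambda_N$ of $\mathrm{diag}(a)+\mathbf z\mathbf z^*/b$ (see, e.g., [14]). The variables $c_i=|z_i|^2/b$ are independent exponentials of rate $b$. They correspond bijectively to interlacing sequences $a_1<\lambda_1<a_2<\dots<a_N<\lambda_N$ through
$$
c_i=\frac{\prod_j(\lambda_j-a_i)}{\prod_{j\ne i}(a_j-a_i)},\qquad \sum_ic_i=\sum_i(\lambda_i-a_i).
$$
Since $\partial c_i/\partial\lambda_j=c_i/(\lambda_j-a_i)$, Cauchy's determinant gives the Jacobian $\Delta(\lambda)/\Delta(a)$. The indicator of interlacing is $\det[\mathbf 1_{\lambda_j>a_i}]$. The density of $\lambda$ is therefore
$$
\frac{\Delta(\lambda)}{\Delta(a)}\,\det\big[b\,e^{-b(\lambda_j-a_i)}\mathbf 1_{\lambda_j>a_i}\big].
$$
For polynomially bounded functions $\varphi_1,\dots,\varphi_N$, Andréief's identity then yields
$$
\mathbb E\,\frac{\det[\varphi_j(\lambda_i)]}{\Delta(\lambda)}=\frac1{\Delta(a)}\det\Big[\int_0^\infty\varphi_j(a_i+v)\,be^{-bv}\,dv\Big].\tag{11}
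$$

Now let $\lambda$ be the spectrum of $\mathbf M$. Given $\mathbf M$, the quadratic form (1) is a sum of independent exponentials of rates $\lambda_i$. It exceeds $x$ with probability
$$
\sum_ie^{-\lambda_ix}\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}=\frac{\det\big[e^{-\lambda_ix},\lambda_i,\dots,\lambda_i^{N-1}\big]}{\Delta(\lambda)} .
$$
Using unitary invariance, apply (11) once for each interferer. The first column becomes $e^{-a_ix}q(0)/q(x)$, and the other columns remain independent of $x$. Thus $u=q(1-F)$ is a linear combination of the $e^{-a_ix}$, which means $\chi(\partial)u=0$.

Finally, the joint density of the exponentials is at most $\det\mathbf M$. So $F(x)\le x^N\,\mathbb E\det\mathbf M/N!$, and $q-u=\mathcal O(x^N)$. This gives the initial conditions. ∎

### B. Proof of Proposition 3

Since $\mathcal Dq=0$, we have $\mathcal DF=-\mathcal Du/q$. The function $-\mathcal Du$ is annihilated by $\chi(\partial)$. Because $\sum_k\partial q/\partial b_k=q'$, its derivative of order $j<N$ at the origin is $(q-u)^{(j+1)}(0)$. This vanishes for $j<N-1$, and for $j=N-1$ it equals $[\chi(\partial)(q-u)](0)=X$. Hence $-\mathcal Du=Xh$.

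The function $\chi_i(\partial)u$ is annihilated by $a_i+\partial$ and equals $X_i$ at the origin, so it is $X_ie_i$. Differentiating $\chi(\partial)u=0$ with respect to $a_i$ gives
$$
\chi(\partial)\frac{\partial u}{\partial a_i}=-X_ie_i ,
$$
with zero initial conditions. Thus $\partial u/\partial a_i=-X_ih_i$ and $\partial F/\partial a_i=X_ih_i/q$. This is the first identity in (6).

For the second, note that $\mathcal V$ is stationary in $s$ at $(x,s(x))$, and stationary in both variables at $(\mu,\tilde\mu)$. Therefore
$$
\frac{\partial J}{\partial a_i}=\frac1{a_i+s}-\frac1{a_i+\tilde\mu}=\frac{\tilde\mu-s}{(a_i+\tilde\mu)(a_i+s)},
$$
$$
\mathcal DJ=\big(\tilde g(x)-s\big)-\big(\tilde g(x)-\tilde g(\mu)\big)=\tilde\mu-s .
$$
Dividing by $w$ gives the identity for $x\ne\mu$. It extends to $x=\mu$ by Proposition 1. ∎

### C. Proof of Proposition 4

*1) The factor $h_1/h$.* Put $\sigma_i=h_i'/h_i$. We have $h_i'=h-a_ih_i$. We also have $\sum_ih_i=xh$, as both sides have Laplace transform $\chi'/\chi^2$. Hence
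$$
\frac{h_i}{h}=\frac1{a_i+\sigma_i},\qquad \sum_i\frac1{a_i+\sigma_i}=x .\tag{12}
$$
If $f$ is log-concave, then $f(x-v)/f(x)$ is nondecreasing in $x$ for each $v\ge0$, and so is $(f*e_j)/f$. This shows that both
$$
\frac{h_i}{h}\qquad\text{and}\qquad\frac{h_1}{h_i}=1+(a_i-a_1)\frac{h_i*e_1}{h_i}
$$
are nondecreasing. In other words,
$$
\sigma_1\ \ge\ \sigma_i\ \ge\ h'/h .\tag{13}
$$
By (12) and (13), $x\ge g(\sigma_1)$, so $\sigma_1\ge s(x)$. This is the second inequality in (7).

If $n\ge2$, then $h=h^-*e_2$ plays the role of $h_1$ for the reduced system. What we have just proved gives $h'/h\ge s^-(x)$. By (13), $\sigma_i\ge s^-(x)$ for all $i$, and
$$
n\,\frac{h_1}{h}=x-\sum_{i>n}\frac1{a_i+\sigma_i}\ \ge\ x-\sum_{i>n}\frac1{a_i+s^-}=\frac{n-1}{a_1+s^-}.
$$
This is the second inequality in (8).

*2) A barrier estimate.* Without interferers, $X_1/X=1/a_1$ and $\tilde\mu=\tilde\mu^-=0$, so the remaining inequalities are equalities. Assume now that $\deg q\ge1$. We claim that
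$$
\frac{[\chi(\partial)q]'(0)}{X}=\sum_k\frac{\partial\log X}{\partial b_k}\le\tilde\mu,\qquad\quad \sum_i\frac{X_i}{X}\le\mu .\tag{14}
$$
This is an instance of the barrier method of Batson, Spielman and Srivastava [15], in the polynomial form of Marcus, Spielman and Srivastava [16]. We give the argument.

Let $P$ be a nonconstant polynomial with real roots and positive coefficients, and let $a>0$. By Rolle's theorem, $P_1=aP+P'$ has the same properties. On $[0,\infty)$, the function $\psi=P/P'$ is increasing and concave, being proportional to a harmonic mean of positive increasing affine functions. Moreover,
$$
\frac{P_1'}{P_1}=\frac1\psi\Big(1-\frac{\psi'}{1+a\psi}\Big).
$$
Let $v\ge0$, and suppose that $P'/P\le\tilde\mu$ at the point $v+1/(a+\tilde\mu)$. We show that $P_1'/P_1\le\tilde\mu$ at $v$. This is immediate if $\psi(v)\ge1/\tilde\mu$. Otherwise, concavity gives
$$
\psi'(v)\ \ge\ (a+\tilde\mu)\Big(\frac1{\tilde\mu}-\psi(v)\Big)=\Big(1+\frac a{\tilde\mu}\Big)\big(1-\tilde\mu\psi(v)\big)\ \ge\ \big(1+a\psi(v)\big)\big(1-\tilde\mu\psi(v)\big),
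$$
and the conclusion follows again.

Start from $q'(\mu)/q(\mu)=\tilde\mu$, and apply this step with $a=a_1,\dots,a_N$ in turn. The evaluation point moves left by $\sum_i1/(a_i+\tilde\mu)=\mu$ in total, so it ends at $0$. This proves the first inequality in (14).

For the second, note that
$$
X=\sum_{j\ge0}\frac{\chi^{(j)}(0)\,q^{(j)}(0)}{j!}
$$
is unchanged when the lists $(a_i)$ and $(b_k)$ are exchanged. This exchange swaps $\mu$ and $\tilde\mu$, because they solve $\mu=g(\tilde\mu)$ and $\tilde\mu=\tilde g(\mu)$. So the second inequality follows from the first.

*3) The factor $X_1/X$.* We have
$$
\frac X{X_i}=a_i+\tau_i,\qquad \tau_i=\frac{[\chi_i(\partial)q]'(0)}{[\chi_i(\partial)q](0)} .
$$
The first inequality in (14), applied to the reduced system, says that $\tau_1\le\tilde\mu^-$. This is the first inequality in (8).

For $i\ne1$, let $P=\prod_{j\ne1,i}(a_j+\partial)\,q$ and
$$
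r(a)=\frac{aP'(0)+P''(0)}{aP(0)+P'(0)} .
$$
Since $P$ has real roots, $P'^2\ge PP''$, so $r$ is nondecreasing on $(0,\infty)$. Hence $\tau_1=r(a_i)\ge r(a_1)=\tau_i$. The second inequality in (14) now gives
$$
g(\tilde\mu)=\mu\ \ge\ \sum_i\frac1{a_i+\tau_i}\ \ge\ g(\tau_1).
$$
Thus $\tau_1\ge\tilde\mu$, which is the first inequality in (7). ∎

### D. Proof of Proposition 5

Change variables to $\omega=\omega_n(\theta)$, using $\omega\,d\omega=(\theta-n)\,d\theta/\theta$. The laws $G_n$ and $G_{n+1}$ then have densities, relative to the standard normal law, proportional to $\omega/(\theta-n)$ and $\theta\omega/(\theta-n)$ respectively. By Taylor's formula,
$$
\frac{\omega^2}{(\theta-n)^2}=2n\int_0^1\frac{(1-v)\,dv}{\big(n(1-v)+v\theta\big)^2}.
$$
The first density is therefore strictly decreasing, and the second is strictly increasing. This gives both inequalities. ∎

## Appendix C. Proof of Theorem 2

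Theorem 1 gives $w<w^-$. Hence $\mu^-<\mu$, and $w(x)<w^-(x)\le0$ for $x\le\mu^-$.

*Item 1.* Since $s^-(x)$ maximizes $\mathcal V^-(x,\cdot)$,
$$
\mathcal V(x,s(x))\le\log(a_1+s(x))+\mathcal V^-(x,s^-(x)).
$$
For $v\ge\mu^-$, we have $\tilde g(v)\ge s^-(v)$, and so
$$
\frac d{dv}\mathcal V^-(v,\tilde g(v))=\big(g^-(\tilde g(v))-v\big)\,\tilde g'(v)\ge0 .
$$
It follows that $\mathcal V(\mu,\tilde\mu)\ge\log(a_1+\tilde\mu)+\mathcal V^-(\mu^-,\tilde\mu^-)$. Subtracting, and using $a_1+s(x)\le N/x$, we obtain
$$
0\le J(x)-J^-(x)\le\log\frac{a_1+s(x)}{a_1+\tilde\mu}\le\log\frac N{a_1x}=\log R .
$$
Craig's formula [17] reads
$$
Q(\sqrt{2J})=\frac1\pi\int_0^{\pi/2}e^{-J/\sin^2\phi}\,d\phi .
$$
Its integrand is nondecreasing in $\phi$, and $\sin^2\phi\ge1/2$ on $[\pi/4,\pi/2]$. Therefore
$$
\Phi(w)\ \ge\ \frac1{\pi R^2}\int_{\pi/4}^{\pi/2}e^{-J^-/\sin^2\phi}\,d\phi\ \ge\ \frac{\Phi(w^-)}{2R^2}.
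$$
Theorem 1 concludes.

*Item 2.* Let $0<v\le\mu^-$, so that $s^-(v)\ge0$. For each $i\ge2$,
$$
\frac1{a_1+s^-(v)}\le\frac{a_N}{a_1}\cdot\frac1{a_i+s^-(v)} .
$$
Averaging over $i$ gives $g(s^-(v))\le\lambda_0v$, where $\lambda_0=1+a_N/((N-1)a_1)$. Hence $s(\lambda_0v)\le s^-(v)$, and $\Lambda(\lambda_0v)\ge\Lambda^-(v)$.

Put $C=a_N+\sum_k1/b_k$. Then $\Lambda^-(v)\le Cv$ and $\lambda=\lambda_0+C/((N-1)a_1)$. By (5),
$$
\Lambda(\lambda v)\ \ge\ \Lambda^-(v)+\frac{Cv}{N-1}\ \ge\ \frac N{N-1}\,\Lambda^-(v).\tag{15}
$$
At $v=\mu^-$ this reads $\Lambda(\lambda\mu^-)\ge N$, that is, $\lambda\mu^-\ge\mu$.

If $\lambda x\ge\mu$, then $\theta(\lambda x)\ge N>\theta^-(x)$. Otherwise, (4) and (15) give
$$
\frac{J(\lambda x)}N=\int_x^{\mu/\lambda}\Big(1-\frac{\Lambda(\lambda v)}N\Big)\frac{dv}v\ \le\ \int_x^{\mu^-}\Big(1-\frac{\Lambda^-(v)}{N-1}\Big)\frac{dv}v=\frac{J^-(x)}{N-1}.
$$
The function $\tau\mapsto\tau-1-\log\tau$ decreases on $(0,1]$, so $\theta(\lambda x)/N\ge\theta^-(x)/(N-1)$. In both cases $\theta^-(x)\le\theta(\lambda x)$, and Theorem 1 concludes. ∎
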